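# The Cost of Uncertainty Quantification in Variational Inference: a Trilemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference (VI) replaces a target distribution by the member of a tractable family that minimizes some objective. The standard objective misestimates marginal variances and entropy, and many alternatives have been proposed to correct it. We show that no stable objective can do so cheaply, even for Gaussian targets. In dimension $n$ and at condition number $\kappa$, black-box VI can estimate either quantity only by using (i) order $n^2$ bits of variational parameters, (ii) order $\sqrt\kappa$ evaluations of the target within a single stochastic estimate, or (iii) estimates whose signal-to-noise ratio is exponentially small in $n$. Each of these resources suffices on its own. The result covers arbitrary variational families and arbitrary adaptive estimators, and its threshold is exact. Without (i) or (iii), and with $k$ evaluations per estimate, the best worst-case error factor for the variance is $\coth\big((2k+1)\operatorname{artanh}\kappa^{-1/2}\big)$. We determine the corresponding threshold for entropy, construct an entropy-matching divergence, and classify the spectral divergences that admit usable stochastic gradients.

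## 1. Introduction

A posterior distribution $p$ on $\mathbb R^n$ is often known only through its unnormalized log density. Black-box VI approximates it by solving

$$q^*=\operatorname*{argmin}_{q\in\mathcal Q}D(q,p),$$

using stochastic estimates of the objective $D$ or of its gradient. The method is attractive when $\mathcal Q$ has few parameters, each estimate is cheap, and the estimates are not too noisy.

Margossian, Pillaud-Vivien and Saul (2025) studied three measures of the uncertainty in a target with covariance $\Sigma$:

1. the marginal variances $\Sigma_{ii}$;
2. the marginal precisions $(\Sigma^{-1})_{ii}$;
3. the generalized variance $|\Sigma|$, which determines the entropy of a Gaussian.

They proved that a factorized approximation of a correlated target can match at most one of them. For Gaussian targets, the reverse Kullback–Leibler (KL) divergence matches the precisions, the forward KL divergence matches the variances, and a target-dependent $\alpha$-divergence matches the entropy. Only the first is easy to minimize in high dimensions. They left open whether an actionable divergence for entropy exists, and they anticipated further impossibility theorems for richer families.

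We address both questions by asking what *any* objective can achieve, over *any* family, on a given computational budget.

Our first main result is a *trilemma*. If a method economizes on parameters, evaluations and noise at once, then a single approximation is nearly optimal for two targets with very different variances or entropies. Our second result shows that the trilemma is sharp, including its constant. Our third shows that the ordering of divergences found by Margossian et al. crosses a computational boundary immediately after the reverse KL divergence.

*Outline.* Section 2 states the results and discusses earlier work. Section 3 constructs ensembles of targets that no cheap estimator can separate. Section 4 proves the trilemma, Section 5 gives the objectives that attain its bounds, and Section 6 proves the classification. Section 7 discusses applications and limitations.

## 2. Summary of Contributions

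### 2.1 Main Results

Fix $\kappa>1$, and let $\mathcal P$ be the set of symmetric $n\times n$ matrices with $I\preceq\Lambda\preceq\kappa I$. The target indexed by $\Lambda$ is $\text{normal}(0,\Sigma)$, where $\Sigma=\Lambda^{-1}$. Its mean is known, so only its uncertainty remains to be inferred.

A *query* returns the unnormalized log density $-\frac12z^\top\Lambda z$ and its gradient at one point, or one Hessian-vector product. In either case the answer is determined by a single product $\Lambda v$. A *$k$-query estimator* is a measurable randomized procedure that makes at most $k$ adaptively chosen queries and outputs a real number $G$. Its signal-to-noise ratio is

$$\operatorname{SNR}(G,\Lambda)=\frac{(\mathbb E_\Lambda G)^2}{\mathbb E_O\,\mathbb E_{O\Lambda O^\top}G^2},\tag{1}$$

where $O$ is a uniformly random orthogonal matrix. This is the usual ratio whenever the second moment is unchanged by rotating the target. The scale of $G$ may depend arbitrarily on the eigenvalues of $\Lambda$, as it does for unnormalized importance weights.

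> **Definition 1 (Budget of an objective).** Let $\mathcal Q$ be any family of distributions, let $D:\mathcal Q\times\mathcal P\to\mathbb R$, and fix a resolution $\varepsilon>0$.
>
> - $D$ is *stable* if $|D(q,\Lambda)-D(q,\Lambda')|\le\|\Lambda-\Lambda'\|_F/\sqrt n$ for all $q,\Lambda,\Lambda'$.
> - $D$ has *size at most $H$* if there is a set $\mathcal Q_0\subseteq\mathcal Q$ of at most $e^H$ elements such that each $q\in\mathcal Q$ has some $q_0\in\mathcal Q_0$ with $\sup_\Lambda|D(q,\Lambda)-D(q_0,\Lambda)|\le\varepsilon$.
> - $D$ has *$k$-query noise at most $V$* if each pair $q,q'$ has a $k$-query estimator $G$ with the following property. Whenever $|D(q',\Lambda)-D(q,\Lambda)|\ge\varepsilon$, the mean $\mathbb E_\Lambda G$ has the sign of $D(q',\Lambda)-D(q,\Lambda)$, and $\operatorname{SNR}(G,\Lambda)\ge1/V$.
>
> We call $q$ an *$\eta$-minimizer* for $\Lambda$ if $D(q,\Lambda)\le\inf_{q'}D(q',\Lambda)+\eta$.

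Stability puts the objective on a per-coordinate scale. Up to a constant factor, it holds for the evidence lower bound divided by $n$ whenever the matrices $\mathbb E_q[zz^\top]$ are bounded in operator norm. It also holds for the objectives $n^{-1}\operatorname{tr}f(\Psi\Lambda)$ in Table 2, where $\Psi$ is the covariance of a Gaussian $q$ and $\Psi^{-1}\in\mathcal P$.

Size counts parameters. A family with $d$ bounded parameters, on which $D$ has a polynomial Lipschitz constant, has size $O(d\log n)$.

The noise condition asks only that comparisons be right on average. Suppose $D$, up to a term independent of $q$, has an unbiased $k$-query estimator $\widehat D$ with second moment at most $s^2$. Outputting $2\widehat D(q')$ or $-2\widehat D(q)$ on a coin flip gives $V\le4s^2/\varepsilon^2$. An unbiased gradient can be used similarly, at a random point of the segment between two parameter vectors. For a minibatch average, $k$ is the cost of *one* term.

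The limits on accuracy are governed by two constants:

$$\rho_{\rm var}=\coth\big((2k+1)\operatorname{artanh}\kappa^{-1/2}\big),\qquad \log\rho_{\rm gen}=\min_{\deg P\le2k}\ \max_{1\le x\le\kappa}|P(x)-\log x|.$$

> **Theorem 2 (Trilemma for black-box VI).** Fix $\kappa>1$, $k\ge1$, $\varepsilon>0$ and $\rho\ge1$. There are $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$. Let $D$ be any stable objective, over any family, with size at most $cn^2$ and $k$-query noise at most $e^{cn}$.
>
> 1. (Variances) If $\rho<\rho_{\rm var}$, then two targets $\Lambda^\pm\in\mathcal P$ share an $8\varepsilon$-minimizer and satisfy $\Sigma^+_{ii}>\rho^2\,\Sigma^-_{ii}$ for every $i$.
> 2. (Generalized variance) If $\rho<\rho_{\rm gen}$, then two targets $\Lambda^\pm\in\mathcal P$ share an $8\varepsilon$-minimizer and satisfy $|\Sigma^+|^{1/n}>\rho^2\,|\Sigma^-|^{1/n}$.

Whatever is reported from the shared approximation must be wrong for one of the two targets. In the first case, at least half of the marginal variances are off by a factor greater than $\rho$. In the second, the entropy is off by more than $\frac n2\log\rho$.

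| Measure | Error factor with $k$ queries | When $k\ll\sqrt\kappa$ |
|---|---|---|
| Marginal precisions | $1$, by reverse KL | exact |
| Marginal variances | $\rho_{\rm var}$ | $\approx\sqrt\kappa/(2k+1)$ |
| Generalized variance ($n$th root) | $\rho_{\rm gen}$ | $\ge(\sqrt\kappa/4k)^{1/2}$ |

*Table 1: Limits of VI with subquadratic size and subexponential noise. The last entry is proved in Lemma 9.*

For the converse, let $\mathcal U$ be either the average variance $\operatorname{tr}\Sigma/n$, with $\rho_*=\rho_{\rm var}$, or $|\Sigma|^{1/n}$, with $\rho_*=\rho_{\rm gen}$.

> **Theorem 3 (Each resource suffices).** Fix $\kappa$, $k$ and $\rho$. In each case below there is an $\varepsilon>0$ and, for every $n$, a stable objective whose $8\varepsilon$-minimizers all estimate $\mathcal U$ within a factor $\rho$, for every target in $\mathcal P$.
>
> 1. (Parameters) Any $\rho>1$, with dense Gaussians, size $O(n^2)$ and one-query noise $O(1)$.
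> 2. (Queries) Any $\rho>\rho_*$, with factorized Gaussians, size $O(n)$ and $k$-query noise $O(1)$.
> 3. (Noise) Any $\rho>1$, with factorized Gaussians, size $O(n)$ and one-query noise $e^{O(n)}$.

Thus the necessary noise jumps from constant to exponential as the required error factor falls through $\rho_*$. Moreover, no family of size $o(n^2)$ improves on the factorized family in this worst-case sense.

Theorem 2 extends to exact minimizers when the objective is not flat. If $D(q,\Lambda)-D(q^*,\Lambda)\ge a\log^2(\mathcal U(q)/\mathcal U(q^*))$ for all $q$ and $\Lambda$, then for one of the two targets $q^*$ itself errs by a factor at least $\rho\,e^{-\sqrt{8\varepsilon/a}}$.

Our last result concerns individual divergences. Between centered Gaussians, each divergence in Table 2 is an increasing function of $\operatorname{tr}f(\Psi\Lambda)$. Write $g(x)=xf'(x)$. At $\Psi=\psi I$, the derivative of $n^{-1}\operatorname{tr}f(\Psi\Lambda)$ with respect to $\log\psi$ is

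$$\Delta(\Lambda)=n^{-1}\operatorname{tr}g(\psi\Lambda).$$

Its sign tells the optimizer whether to shrink or expand $q$.

> **Theorem 4 (Classification of divergences).** Let $g$ be continuous, negative on $(0,1)$ and positive on $(1,\infty)$. Fix $k\ge1$ and $\psi\in(1/\kappa,1)$.
>
> 1. If $g$ is a polynomial of degree at most $2k$ on $[\psi,\psi\kappa]$, then $\Delta$ has an unbiased $k$-query estimator with second moment $O(1)$.
> 2. Otherwise there are $\varepsilon,c>0$ with the following property for all large $n$. For every $k$-query estimator $G$, there is a target with $|\Delta(\Lambda)|\ge\varepsilon$ at which either $\mathbb E_\Lambda G$ does not have the sign of $\Delta(\Lambda)$, or $\operatorname{SNR}(G,\Lambda)\le e^{-cn}$.

| Divergence | $f(x)$ | $g(x)$ | Noise for fixed $k$ |
|---|---|---|---|
| Reverse score | $(1-x)^2$ | $2x(x-1)$ | bounded |
| Reverse KL | $x-1-\log x$ | $x-1$ | bounded |
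| $\alpha\in(0,1)$ | $\log(\alpha x+1-\alpha)-\alpha\log x$ | $\frac{\alpha(1-\alpha)(x-1)}{\alpha x+1-\alpha}$ | exponential |
| Forward KL | $1/x-1+\log x$ | $1-1/x$ | exponential |
| Forward score | $(1-1/x)^2$ | $2(x-1)/x^2$ | exponential |

*Table 2: The divergences ordered by Margossian et al. (2025), from smallest to largest fitted variance.*

### 2.2 Related Work

The closest result in VI is due to Geffner and Domke (2021). They showed that two unbiased gradient estimators for $\alpha$-divergences have exponentially small signal-to-noise ratio. Dhaka et al. (2021), Daudel et al. (2023) and Andrade (2026) studied related failures of importance-weighted estimators. These analyses treat particular estimators, and so leave room for a better estimator or a better divergence. Theorems 2 and 4 range over all of them. Bhatia et al. (2022) studied the trade-off between rank and computation for low-rank Gaussian approximations.

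In numerical linear algebra, Chewi et al. (2024) proved query lower bounds for Gaussian sampling and for estimating $\operatorname{tr}\Sigma$, using randomly rotated matrices with matching spectral moments. We borrow this form of hard instance. Dereziński, Epperly and Meyer (2026) extended their method to general spectral sums. Musco et al. (2026) showed that $k$ queries reveal little about a spectrum beyond its first $4k$ moments. The duality between moment matching and polynomial approximation is older (Lepski, Nemirovski and Spokoiny, 1999).

Those results bound the *total* number of queries. They do not constrain VI, which may make far more than the $n$ queries that determine $\Lambda$. We need the distinguishing advantage of each estimate to be exponentially small, with only $2k$ matching moments, at an unknown scale, and for a pair of candidates chosen from an exponentially large family. The first two requirements come from an exact identity, Lemma 5. It is a matrix analogue of the knot-insertion relation for B-splines (see Micchelli, 1980).

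Our upper bounds use standard polynomial estimators of diagonals and log-determinants (Bekas, Kokiopoulou and Saad, 2007; Han, Malioutov and Shin, 2015). The divergence in Section 5.2 adapts the log-Euclidean metric of Arsigny et al. (2007).

## 3. Indistinguishable Targets

Fix distinct nodes $x_1,\dots,x_L\in[1,\kappa]$. Two probability vectors $\pi^\pm$ on these nodes form a *matched pair* if

$$\sum_j(\pi_j^+-\pi_j^-)\,x_j^m=0\qquad\text{for }m=0,\dots,2k.$$

Let $M=\lfloor n/2\rfloor$. A *count vector* $N$ has $L$ nonnegative integer entries with sum $M$. Let $A_N$ be the diagonal matrix containing $2N_j$ copies of $x_j$, with one extra copy of $x_1$ if $n$ is odd. Let $\nu_N$ be the law of $OA_NO^\top$.

Given a $k$-query estimator $G$, write $\mathbb P_N$ for the law of its output when $\Lambda\sim\nu_N$, and put $\sigma_N^2=\mathbb E_NG^2$. This is the denominator in eq. (1). The norm of a signed measure is its total absolute mass. Throughout, "large $n$" does not depend on the estimator.

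### 3.1 An Exact Identity

We first show that deleting a random pair of equal eigenvalues has the same effect under $\pi^+$ as under $\pi^-$. Here $e_j$ is the $j$th basis vector of $\mathbb Z^L$.

> **Lemma 5 (Deletion identity).** Let $n\ge2k$, let $\pi^\pm$ be a matched pair, and let $W\in\mathbb Z^L$ have positive entries with sum $M+1$. For every $k$-query estimator,
> $$\sum_j\pi_j^+\,\mathbb P_{W-e_j}=\sum_j\pi_j^-\,\mathbb P_{W-e_j}.$$

*Proof.* Put $w_j=\pi_j^+-\pi_j^-$, $A_j=A_{W-e_j}$ and $r=2k$.

*Gaussian projections.* There is a common list $a_1,\dots,a_{n+2}$ from which the diagonal of $A_j$ is obtained by deleting two copies of $x_j$. Let $Z$ be an $n\times r$ standard Gaussian matrix. If $B$ is a symmetric $r\times r$ matrix with eigenvalues $b_1,\dots,b_r$, then

$$\mathbb E\,e^{\frac i2\operatorname{tr}(BZ^\top A_jZ)}=\prod_{l=1}^r(1-ix_jb_l)\ \prod_{m=1}^{n+2}\prod_{l=1}^r(1-ia_mb_l)^{-1/2}.$$

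The right side is a polynomial in $x_j$ of degree at most $2k$, so its sum against $w_j$ vanishes. Hence

$$\sum_jw_j\operatorname{Law}(Z^\top A_jZ)=0.\tag{2}$$

*Orthonormal projections.* Write $Z=UR$, where $U$ is a uniform orthonormal frame and $R$ is an independent upper triangular matrix with positive diagonal. Put $X_j=U^\top A_jU$. For a polynomial $\phi$ in the entries of a symmetric matrix $X$, define $\mathcal T\phi(X)=\mathbb E\,\phi(R^\top XR)$. By eq. (2), $\sum_jw_j\,\mathbb E\,\mathcal T\phi(X_j)=0$.

The map $\mathcal T$ is onto. To see this, give $X_{ab}$ weight $a+b$, and give a monomial the sum of the weights of its factors. Since $R$ is triangular,

$$(R^\top XR)_{ab}=R_{aa}R_{bb}X_{ab}+\text{terms of smaller weight}.$$

Thus $\mathcal T$ sends each monomial to a positive multiple of itself plus monomials of smaller weight. By induction on weight, its range contains every monomial.

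It follows that $\sum_jw_j\,\mathbb E\,\phi(X_j)=0$ for every polynomial $\phi$. The $X_j$ are bounded, so $\sum_jw_j\operatorname{Law}(X_j)=0$.

Now let $\xi=\sum_jw_j\nu_{W-e_j}$. A symmetric $n\times n$ matrix of rank at most $r$ has the form $U_0B_0U_0^\top$ for an orthonormal $r$-frame $U_0$, and $O^\top U_0$ is a uniform frame. Therefore

$$\widehat\xi(B):=\int e^{i\operatorname{tr}(B\Lambda)}\,\xi(d\Lambda)=0\quad\text{for all symmetric $B$ of rank at most }2k.\tag{3}$$

*Adaptive queries.* We claim that any finite signed measure satisfying eq. (3) is mapped to the zero measure by any deterministic $k$-query procedure. For $k=0$, take $B=0$.

For the induction step, let $v$ be the first query. Disintegrate $\xi=\int\xi_y\,\lambda(dy)$, where $\lambda$ is the image of $|\xi|$ under $\Lambda\mapsto\Lambda v$ and $\xi_y$ is carried by $\{\Lambda v=y\}$. If $B$ has rank at most $2k-2$, then for every $u\in\mathbb R^n$,

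$$\int e^{iu^\top y}\,\widehat\xi_y(B)\,\lambda(dy)=\widehat\xi\big(B+\tfrac12(uv^\top+vu^\top)\big)=0.$$

Hence $\widehat\xi_y(B)=0$ for almost every $y$. By continuity in $B$ and a countable dense set, one exceptional null set serves for all such $B$. The induction hypothesis then applies to $\xi_y$ and the remaining $k-1$ queries, which proves the claim. For a randomized estimator, condition on its random seed. ∎

### 3.2 Amplifying the Identity

One deletion barely changes the spectrum. Repeating it $M$ times carries the whole spectrum from $\pi^+$ to $\pi^-$. Let $\mathcal N^\pm(\delta)$ be the set of count vectors with $\|N-M\pi^\pm\|_\infty\le\delta M$.

> **Lemma 6 (Exponential indistinguishability).** Let $\pi^\pm$ be a matched pair with all entries at least $4\delta>0$. For large $n$ there are distributions $\mu^\pm$ on $\mathcal N^\pm(\delta)$ such that, for every $k$-query estimator, the mixtures $\mathbb P^\pm=\sum_N\mu^\pm(N)\,\mathbb P_N$ satisfy
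> $$\|\mathbb P^+-\mathbb P^-\|\le e^{-\delta^2n/5}.$$

*Proof.* Assume $\delta M\ge2$. Choose an integer vector $Y$ with sum $2M$ and $\|Y-M(\pi^++\pi^-)\|_\infty\le1$. A *draw* from $\pi$ equals $e_j$ with probability $\pi_j$. For $0\le t\le M$, obtain $N^{(t)}$ from $Y$ by subtracting $t$ draws from $\pi^+$ and $M-t$ draws from $\pi^-$, all independent. Set $\mathbb P_N=0$ if $N$ has a negative entry.

To compare steps $t$ and $t+1$, let $W$ be $Y$ minus their $M-1$ common draws. Then

$$\mathbb EW_j\ge(M-t)\pi_j^++(t+1)\pi_j^--1\ge\delta M.$$

By Hoeffding's inequality, all entries of $W$ are positive except with probability at most $Le^{-2\delta^2M}$. When they are positive, Lemma 5 applies to the last draw. Summing over $t$ gives

$$\big\|\mathbb E\,\mathbb P_{N^{(0)}}-\mathbb E\,\mathbb P_{N^{(M)}}\big\|\le2MLe^{-2\delta^2M}.$$

The means of $N^{(0)}$ and $N^{(M)}$ are within $1$ of $M\pi^+$ and $M\pi^-$ in each coordinate. Let $\mu^+$ and $\mu^-$ be their laws conditioned on $\mathcal N^+(\delta)$ and $\mathcal N^-(\delta)$. Each excluded event has probability at most $2Le^{-\delta^2M/2}$, again by Hoeffding's inequality. Conditioning changes each mixture by at most twice this amount. The total is at most $(2M+8)Le^{-\delta^2M/2}$, which proves the bound for large $n$. ∎

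### 3.3 From Indistinguishability to Noise

Lemma 6 does not yet bound the signal-to-noise ratio, because rare spectra might produce very large outputs. The next lemma will show that an estimator with little noise cannot change its scale that quickly.

> **Lemma 7 (Change of spectrum).** Let $N,N'$ be count vectors with $\min_jN_j\ge\theta$ and $\|N-N'\|_\infty\le h$, where $h+k+1\le\theta/2$. Then every $k$-query estimator satisfies
> $$(\mathbb E_N|G|)^2\le e^{4kLh^2/\theta}\,\sigma_{N'}^2.$$

*Proof.* Strengthen the oracle so that a query $v$ returns its projections $\Pi_1v,\dots,\Pi_Lv$ onto the eigenspaces of $\Lambda$. Let $S_t$ be the span of the vectors returned by the first $t$ queries. The projections are already known on $S_t$, so we may assume that the next query is a unit vector $u\perp S_t$.

Let $m_j$ be the multiplicity of $x_j$. We maintain the following by induction: given the past, the eigenspaces split $S_t^\perp$ into a uniformly random orthogonal decomposition with dimensions $m_j-t$.

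Under this hypothesis, $(\|\Pi_ju\|^2)_j$ is Dirichlet with parameters $(m_j-t)/2$. Given these lengths, $(\Pi_ju)_j$ is a tuple of orthogonal vectors with sum $u$. The orthogonal maps of $S_t^\perp$ that fix $u$ act transitively on such tuples and preserve their law. That law is therefore the unique invariant one, and it does not depend on $N$. Invariance under the maps that fix the entire tuple gives the induction step.

Consequently the output is generated from $k$ independent Dirichlet vectors by a randomization that does not depend on $N$. Represent these vectors by $kL$ independent gamma variables with shapes $(m_j-t)/2$, for $0\le t<k$, and let $\gamma_N$ be their joint density. By the Cauchy–Schwarz inequality,

$$(\mathbb E_N|G|)^2\le\sigma_{N'}^2\int\gamma_N^2/\gamma_{N'}.$$

A variable with shape $a$ under $N$ and shape $b$ under $N'$ contributes the factor $\Gamma(b)\Gamma(2a-b)/\Gamma(a)^2$ to the integral. Here $|a-b|\le h$ and $a-h\ge\theta/2\ge1$. Since $(\log\Gamma)''(x)\le2/x$ for $x\ge1$, each of the $kL$ factors is at most $e^{4h^2/\theta}$. ∎

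> **Proposition 8 (Noise bound).** Let $\pi^\pm$ be a matched pair with all entries at least $4\delta>0$. There is $c_1>0$ such that, for large $n$, no $k$-query estimator satisfies, for both choices of sign,
> $$0<\sigma_N<\infty\quad\text{and}\quad\pm\,\mathbb E_NG\ge e^{-c_1n}\sigma_N\qquad\text{for all }N\in\mathcal N^\pm(2\delta).$$

*Proof.* Set $T=\lceil90kL/\delta\rceil$, $c_1=\delta^2/(40(T+1))$ and $s=e^{-c_1n}$. Suppose such an estimator exists.

Take $N,N'\in\mathcal N^+(\delta)$. Divide the segment between them into $T$ equal parts, and round each division point to an integer vector with sum $M$. For large $n$, the rounded points lie in $\mathcal N^+(2\delta)$ and have entries at least $\theta=2\delta M$. Consecutive points differ by at most $h=3\delta M/T$ in each coordinate.

By Lemma 7 and the assumed bound, $\sigma^2$ changes by a factor at most $s^{-2}e^{9kL\delta n/T^2}$ at each step. Hence

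$$\sigma_N\le s^{-T}e^{\delta^2n/20}\,\sigma_{N'}.$$

The same holds on $\mathcal N^-(\delta)$. If $S_\pm$ is the maximum of $\sigma_N$ over $\mathcal N^\pm(\delta)$, we obtain

$$\mathbb E^+G-\mathbb E^-G\ge s^{T+1}e^{-\delta^2n/20}(S_++S_-).$$

On the other hand, Lemma 6 and the Cauchy–Schwarz inequality give

$$\mathbb E^+G-\mathbb E^-G\le\|\mathbb P^+-\mathbb P^-\|^{1/2}(S_+^2+S_-^2)^{1/2}\le e^{-\delta^2n/10}(S_++S_-).$$

Thus $s^{T+1}\le e^{-\delta^2n/20}$. This contradicts $s^{T+1}=e^{-\delta^2n/40}$. ∎

## 4. Proof of the Trilemma

### 4.1 Extremal Spectra

We use two classical facts (Rivlin, 1981). First, the error of the best uniform approximation of degree $2k$ to a continuous function attains its maximum modulus, with alternating signs, at $2k+2$ points. Second, a polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded outside that interval by $|T_d|$, where $T_d$ is the Chebyshev polynomial.

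Any $2k+2$ ordered points carry a matched pair. Indeed, the divided-difference weights $\prod_{i\ne j}(x_j-x_i)^{-1}$ alternate in sign and annihilate polynomials of degree at most $2k$. Their normalized positive and negative parts form what we call the *alternating pair*.

> **Lemma 9 (Thresholds).**
>
> 1. Some polynomial $P_{\rm var}$ of degree $2k$ satisfies $\rho_{\rm var}^{-1}\le xP_{\rm var}(x)\le\rho_{\rm var}$ on $[1,\kappa]$. Some matched pair satisfies $\sum_j\pi_j^+/x_j=\rho_{\rm var}^2\sum_j\pi_j^-/x_j$.
> 2. Some matched pair satisfies $\sum_j(\pi_j^--\pi_j^+)\log x_j=2\log\rho_{\rm gen}$.
> 3. With $\omega=(\sqrt\kappa-1)/(\sqrt\kappa+1)$,
> $$\frac14\log\frac{\kappa}{16k^2}\le\log\rho_{\rm gen}\le\frac{\sqrt\kappa+1}{2k+1}\,\omega^{2k+1}.$$

*Proof.* Let $y(x)=(\kappa+1-2x)/(\kappa-1)$ and $\tau=T_{2k+1}(y(0))$. Since $y(0)=\cosh(2\operatorname{artanh}\kappa^{-1/2})$, we have $(\tau+1)/(\tau-1)=\rho_{\rm var}^2$. Define

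$$xP_{\rm var}(x)=\frac{\tau-T_{2k+1}(y(x))}{\sqrt{\tau^2-1}}.$$

The right side vanishes at $x=0$, so $P_{\rm var}$ is a polynomial. On $[1,\kappa]$, the right side lies between $\rho_{\rm var}^{-1}$ and $\rho_{\rm var}$ and attains these values alternately at $2k+2$ points. Take the alternating pair, with $\pi^+$ on the minima. Then $1/x=\rho_{\rm var}^{\pm1}P_{\rm var}(x)$ on the support of $\pi^\pm$, while $P_{\rm var}$ has the same mean under both. This proves part 1.

For part 2, let $P$ be the best approximation of $\log$, with error $E=\log\rho_{\rm gen}$. Take the alternating pair at the extrema of $P-\log$, with $\pi^+$ on the maxima.

For the lower bound in part 3, we may assume $b=\kappa/(16k^2)>1$. The polynomial $P(bx)-P(x)-\log b$ is bounded by $2E$ on $[1,16k^2]$ and equals $-\log b$ at zero. Hence

$$\log b\le2E\cosh\big(4k\operatorname{artanh}\tfrac1{4k}\big)\le4E.$$

For the upper bound, put $y(x)=\cos t$. Then $x=\frac14(\sqrt\kappa+1)^2|1-\omega e^{it}|^2$, so $\log x$ equals a constant minus $2\sum_{j\ge1}\omega^jT_j(y(x))/j$. Truncate this series at $j=2k$. ∎

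In particular, each threshold is bounded only if $k=\Omega(\sqrt\kappa)$, and each tends to $1$ as $k/\sqrt\kappa\to\infty$.

### 4.2 A Shared Minimizer

We use concentration on the rotation group (Vershynin, 2018, Theorem 5.2.7). If $O$ is uniform on $SO(n)$ and $F$ is $\ell$-Lipschitz in Frobenius norm, then

$$\Pr\big(|F(O)-\mathbb EF(O)|>t\big)\le2e^{-c_0nt^2/\ell^2}\tag{4}$$

for an absolute constant $c_0>0$. Because $A_N$ is diagonal, restricting $O$ to $SO(n)$ does not change $\nu_N$.

*Proof of Theorem 2.* Take the relevant matched pair from Lemma 9. Mix both vectors with the same small multiple of the uniform distribution on the nodes. The pair remains matched, its entries become positive, and it satisfies

$$\sum_j\frac{\pi_j^+}{x_j}>\rho^2\sum_j\frac{\pi_j^-}{x_j}\qquad\text{or}\qquad\sum_j(\pi_j^--\pi_j^+)\log x_j>2\log\rho,\tag{5}$$

in the two respective cases. Choose $\delta>0$ so that all entries are at least $4\delta$ and $\kappa\sqrt{2\delta L}\le\varepsilon$. With $c_1$ from Proposition 8, set

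$$c=\min\Big\{c_1,\frac{c_0\varepsilon^2}{8\kappa^2}\Big\},\qquad\beta=2\exp\Big(-\frac{c_0\varepsilon^2n^2}{4\kappa^2}\Big).$$

*The objective concentrates.* By stability, $O\mapsto D(q,OA_NO^\top)$ is $2\kappa/\sqrt n$-Lipschitz. By eq. (4), it lies within $\varepsilon$ of its mean except with probability $\beta$.

Choose count vectors $N^\pm$ with $\|N^\pm-M\pi^\pm\|_\infty\le1$, and let $D^\pm(q)$ be the mean of $D(q,\Lambda)$ under $\nu_{N^\pm}$. Suppose $N\in\mathcal N^\pm(2\delta)$. After reordering, $A_N$ and $A_{N^\pm}$ differ in $\|N-N^\pm\|_1\le2\delta Ln$ diagonal entries, for large $n$. By stability, the corresponding means differ by at most $\kappa\sqrt{2\delta L}\le\varepsilon$. Therefore

$$\Pr_{\Lambda\sim\nu_N}\big(|D(q,\Lambda)-D^\pm(q)|>2\varepsilon\big)\le\beta\qquad\text{for all }q\in\mathcal Q,\ N\in\mathcal N^\pm(2\delta).\tag{6}$$

*The two objectives cannot disagree strongly.* Let $q^\pm$ minimize $D^\pm$ over the finite set $\mathcal Q_0$. Suppose that both

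$$D^+(q^-)-D^+(q^+)\ge5\varepsilon\qquad\text{and}\qquad D^-(q^+)-D^-(q^-)\ge5\varepsilon.$$

Let $G$ be the estimator that compares $q=q^+$ with $q'=q^-$, and take $N\in\mathcal N^+(2\delta)$. By eq. (6), we have $D(q^-,\Lambda)-D(q^+,\Lambda)\ge\varepsilon$ with probability at least $1-2\beta$. On this event, the noise condition gives $\mathbb E_\Lambda G>0$ and $\mathbb E_\Lambda G\ge e^{-cn/2}\sigma_N$. In particular, $0<\sigma_N<\infty$.

Applying the Cauchy–Schwarz inequality on the complementary event gives, for large $n$,

$$\mathbb E_NG\ge\big((1-2\beta)e^{-cn/2}-\sqrt{2\beta}\big)\sigma_N\ge e^{-c_1n}\sigma_N.$$

Symmetrically, $-\mathbb E_NG\ge e^{-c_1n}\sigma_N$ on $\mathcal N^-(2\delta)$. This contradicts Proposition 8. Hence some $q\in\{q^+,q^-\}$ is within $5\varepsilon$ of optimal over $\mathcal Q_0$ for both $D^+$ and $D^-$.

*Selecting the targets.* Draw $\Lambda^\pm\sim\nu_{N^\pm}$. Since $|\mathcal Q_0|\beta\le e^{cn^2}\beta\to0$, with probability tending to one,

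$$\max_{q_0\in\mathcal Q_0}|D(q_0,\Lambda^\pm)-D^\pm(q_0)|\le\varepsilon.$$

On this event, take any $q'\in\mathcal Q$ and its representative $q_0\in\mathcal Q_0$. Then

$$D(q,\Lambda^\pm)\le D^\pm(q)+\varepsilon\le D^\pm(q_0)+6\varepsilon\le D(q_0,\Lambda^\pm)+7\varepsilon\le D(q',\Lambda^\pm)+8\varepsilon.$$

So $q$ is an $8\varepsilon$-minimizer for both targets.

It remains to compare their uncertainties. We have $n^{-1}\log|\Sigma^\pm|\to-\sum_j\pi_j^\pm\log x_j$ deterministically. Each $\Sigma^\pm_{ii}$ is a $2$-Lipschitz function of $O$, with mean tending to $\sum_j\pi^\pm_j/x_j$. By eq. (4) and a union bound, all diagonal entries lie within $n^{-1/4}$ of their mean with probability tending to one. Both conclusions now follow from eq. (5). ∎

## 5. Objectives that Attain the Bounds

### 5.1 Proof of Theorem 3

Let $\varphi(x)=1/x$ for the variance and $\varphi(x)=-\log x$ for the generalized variance. Put $u(\Lambda)=n^{-1}\operatorname{tr}\varphi(\Lambda)$, so that $\mathcal U$ equals $u$ or $e^u$. The function $u$ is $1$-Lipschitz in the norm $\|\cdot\|_F/\sqrt n$. Since $\mathcal U\in[1/\kappa,1]$, a small additive error in $u$ is a small relative error in $\mathcal U$.

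All three families consist of centered Gaussians with $\Psi^{-1}\in\mathcal P$. It suffices to check stability up to a constant, since dividing by that constant only rescales $\varepsilon$. Each objective is $O(1)$-Lipschitz in $\Psi$ for the operator norm. A volume bound then gives size $O(n^2)$ for dense $\Psi$ and $O(n)$ for diagonal $\Psi$.

*Parameters.* Use the reverse KL objective

$$D(q,\Lambda)=n^{-1}\big(\operatorname{tr}\Psi\Lambda-\log|\Psi|\big).$$

It is stable because $\|\Psi\|_F\le\sqrt n$. One query at $z\sim q$ estimates it without bias and with bounded second moment. Its minimizer is $\Sigma$. Strong convexity of $-\log|\Psi|$ on $\Psi\preceq I$ shows that the excess objective is at least $\|\Psi-\Sigma\|_F^2/(2n)$. Hence every $8\varepsilon$-minimizer estimates $u$ with error $O(\sqrt\varepsilon)$.

*Queries.* Let $P$ be $P_{\rm var}$, or the best approximation of $-\log$ of degree $2k$. Write $\theta_i=\varphi(1/\Psi_{ii})$, which ranges over the interval $J=\varphi([1,\kappa])$, and set

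$$D(q,\Lambda)=n^{-1}\sum_i\big(\theta_i-P(\Lambda)_{ii}\big)^2.$$

This is stable up to a constant, since $\Lambda\mapsto P(\Lambda)$ is Lipschitz in Frobenius norm on $\mathcal P$.

Draw $z\sim\text{normal}(0,I)$ and compute $\Lambda z,\dots,\Lambda^kz$. For $0\le a,b\le k$,

$$\mathbb E\big[(\Lambda^az)_i(\Lambda^bz)_i\big]=(\Lambda^{a+b})_{ii},\tag{7}$$

and the second moment of this product is at most $3\kappa^{4k}$. Up to a term independent of $q$, the objective is affine in the entries $P(\Lambda)_{ii}$. It therefore has $k$-query noise $O(1)$.

The minimizer $\theta_i^*$ is the projection of $P(\Lambda)_{ii}$ onto $J$. Since $\varphi(\Lambda)_{ii}\in J$, it lies between $P(\Lambda)_{ii}$ and $\varphi(\Lambda)_{ii}$. By the choice of $P$, the minimizer estimates every marginal variance within a factor $\rho_{\rm var}$, or $|\Sigma|^{1/n}$ within a factor $\rho_{\rm gen}$. An $8\varepsilon$-minimizer satisfies $n^{-1}\|\theta-\theta^*\|^2\le8\varepsilon$, which changes the estimate of $u$ by at most $\sqrt{8\varepsilon}$.

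*Noise.* Use $D(q,\Lambda)=|u(\Psi^{-1})-u(\Lambda)|$. It is stable and its minimum is zero, so its $8\varepsilon$-minimizers estimate $u$ within $8\varepsilon$.

Let $m$ be the midpoint of the values of $u$ at two candidates. Comparing them amounts to finding the sign of $u(\Lambda)-m$. If their objectives differ by at least $\varepsilon$, then $|u(\Lambda)-m|\ge\varepsilon/2$.

Draw $z\sim\text{normal}(0,I)$ and put $w=e^{-z^\top(\Lambda-I)z/2}\in(0,1]$. In the two respective cases,

$$\mathbb E\big[w(\|z\|^2/n-m)\big]=|\Sigma|^{1/2}(u(\Lambda)-m),\qquad\mathbb E\big[w-e^{nm/2}\big]=e^{nu(\Lambda)/2}-e^{nm/2}.$$

Both estimators use one query and have bounded second moment. Their means have the required sign and modulus at least $\kappa^{-n/2}\varepsilon/4$. The noise is therefore $O(\kappa^n/\varepsilon^2)$. ∎

### 5.2 An Entropy-matching Divergence

The last two objectives are not divergences. However, a divergence that needs no normalizing constant also attains the $\sqrt\kappa$ scaling for entropy, up to logarithmic factors.

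Let $p$ be any density with $\log p\in C^2$ and $\Lambda_p(z)=-\nabla^2\log p(z)\in\mathcal P$ for all $z$. Let $q$ be Gaussian, with arbitrary mean and $\Psi^{-1}\in\mathcal P$. For a continuous, strictly increasing function $P$ on $[1,\kappa]$, define

$$D_P(q,p)=\big\|\mathbb E_q\nabla\log p\big\|^2+\mathbb E_q\big\|P(\Lambda_p(z))-P(\Psi^{-1})\big\|_F^2.$$

> **Proposition 10 (Entropy matching).** $D_P(q,p)$ vanishes if and only if $q=p$. If $p$ is Gaussian and $|P-\log|\le\eta$ on $[1,\kappa]$, then the factorized minimizer matches the mean of $p$, and its entropy is within $n\eta$ of that of $p$.

*Proof.* Since $P$ is injective, the second term vanishes exactly when $\Lambda_p\equiv\Psi^{-1}$. In that case $p$ is Gaussian, and the first term vanishes exactly when the means agree.

For Gaussian $p$, the first term depends only on the mean of $q$, and the second only on $\Psi$. The second is minimized when $P(1/\Psi_{ii})=P(\Lambda)_{ii}$ for all $i$. This equation is solvable because $P(\Lambda)_{ii}\in[P(1),P(\kappa)]$. Summing over $i$ gives $\operatorname{tr}P(\Psi^{-1})=\operatorname{tr}P(\Lambda)$, and hence $\big|\log|\Psi|-\log|\Sigma|\big|\le2n\eta$. ∎

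With $P=\log$, one fixed divergence matches the entropy of every Gaussian target exactly. With $P(x)=\int_1^xP_{\rm var}$, we may take $\eta=(\rho_{\rm var}-1)\log\kappa$. This $P$ is a polynomial, so $D_P$ has an unbiased estimator using $O(k)$ queries. An error of $\eta\in(0,1)$ per coordinate thus needs $O\big(\sqrt\kappa\,\log(2+\eta^{-1}\log\kappa)\big)$ queries per estimate.

## 6. Classification of Divergences

*Proof of Theorem 4.* The first part follows by averaging eq. (7) over $i$.

For the second, put $h(x)=g(\psi x)$. Its best approximation of degree $2k$ on $[1,\kappa]$ has error $E>0$. The alternating pair $\pi_0^\pm$ at the extrema of that error satisfies $\int h\,d\pi_0^\pm=b\pm E$ for some $b$.

Now $h(1)<0<h(\kappa)$. For small $t>0$, there is therefore a distribution $\zeta$ on $\{1,\kappa\}$ with $(1-t)\int h\,d\zeta=-tb$. The pair $\pi^\pm=(1-t)\zeta+t\pi_0^\pm$ is matched and satisfies $\int h\,d\pi^\pm=\pm tE$.

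Mix in a small uniform component to make all entries positive, and set $\varepsilon=tE/2$. For small $\delta$ and large $n$, we have $\pm\Delta(OA_NO^\top)\ge\varepsilon$ for all $O$ and all $N\in\mathcal N^\pm(2\delta)$.

Take $c=c_1$ from Proposition 8. If $G$ had the correct sign and $\operatorname{SNR}>e^{-cn}$ at all these targets, averaging over $O$ would give $0<\sigma_N<\infty$ and $\pm\mathbb E_NG\ge e^{-c_1n/2}\sigma_N$. This contradicts the proposition. ∎

## 7. Discussion

Margossian et al. showed that three measures of uncertainty compete with one another. Our results show that they also differ sharply in cost.

- **Bayesian statistics.** At $\kappa=10^4$, the unavoidable variance error is a factor of about $33$ with one query per estimate and about $4.8$ with ten. A factor of $1.1$ requires $76$ queries. In the high-dimensional worst case, these limits are unaffected by a new stable divergence, a polynomially larger minibatch, or any richer family of subquadratic size.

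- **Preconditioning.** Marginal precisions are the only one of the three measures that can be matched on the smallest budget. This supports using standard factorized VI for tasks that need them, such as tuning a diagonal preconditioner.

- **Information theory.** A target-independent entropy-matching divergence exists. Estimating entropy with a small family and moderate noise nevertheless requires order $\sqrt\kappa$ queries per estimate, and polynomial versions of that divergence nearly attain this cost.

The lower bounds have a definite scope. They are worst-case statements for large $n$, with $k$, $\kappa$ and $\varepsilon$ fixed, and they do not exclude better performance on targets with known structure. Theorem 2 assumes stability and concerns approximate minimizers. The second moment in eq. (1) is averaged over rotations, and we have not proved a fully pointwise version for estimators whose scale varies under rotation.

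The results also concern methods that optimize an objective and report uncertainty from $q$. They do not cover persistent Markov chains (Naesseth, Lindsten and Blei, 2020) or linear-response corrections (Giordano, Broderick and Jordan, 2018). Both use long sequences of dependent queries, which is one of the three resources in the trilemma. For general log-concave targets, the exact cost of that resource remains open.
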